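# The breakdown point of the positive semi-definite embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fanuel, Aspeel, Delvenne and Suykens observed empirically that their semi-definite embedding resists outliers better than Diffusion Maps. We determine how many adversarial outliers it tolerates. Consider $n$ points on a closed connected manifold of dimension $k\ge2$, and a bandwidth $\sigma\to0$ with $\sigma\ge n^{-\beta}$ for some $\beta<1/k$. The critical fraction of outliers is
$$\varepsilon_\star=\min\Big\{\sigma^2+\frac1{n\sigma^k},\ \sigma^{k/2-1}\Big\}.$$
Below this order, the embedding solves the same limit problem as without outliers. Above the second expression, one repeated outlier collapses the data to a single direction. Above the first, outliers close to the manifold can force any prescribed centered embedding. We also show that clipping the degrees gives a semi-definite program with the same limit problem which tolerates every vanishing fraction of outliers.

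## 1 Introduction

A few wrong points should not dictate the embedding of a dataset. Diffusion Maps [2] lack this property. If $r$ additional points are moved far from the data and from each other, the normalized kernel matrix becomes block diagonal. Its $r$ leading nontrivial eigenvectors then retain nothing of the original data except the degrees.

Fanuel, Aspeel, Delvenne and Suykens [1] replace the eigenvalue problem by a semi-definite program (SDP) which caps the length of each embedding vector. Their experiments suggest that this protects the embedding against outliers, even at small bandwidth, but they give no guarantee. We ask the corresponding quantitative question: *how many points must an adversary add in order to change the SDP embedding of a sample from a manifold?* This is a breakdown point in the spirit of Donoho and Huber [3]. We find its exact order, describe what happens beyond it, and show how to raise it.

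### 1.1 Notations

Euclidean, $\ell^2$ and Hilbert–Schmidt norms are written $|\cdot|$, and operator norms $\|\cdot\|$. The unit sphere of $\ell^2$ is $\mathbb S$. Integrals over a manifold use its volume measure. Limits are taken as $n\to\infty$. The constants in $\lesssim$ and $\asymp$ may depend on the manifold, the density, the ambient dimension and parameters fixed before this limit.

### 1.2 Setting and outline of the main results

**SDP embedding.** Let $x_1,\dots,x_N\in\mathbb R^d$, not all equal. Put $K_{ij}=e^{-|x_i-x_j|^2/\sigma^2}$, with degrees $m_i=\sum_jK_{ij}$ and total degree $m_t=\sum_im_i$. The program of [1], with the diagonal bound chosen there, is
$$\max_{\mathbf B\succeq0}\operatorname{Tr}(\bar{\mathbf A}\mathbf B)\ \text{ subject to }\ \mathbf B_{ii}\le\bar{\mathbf A}_{ii},\qquad \bar{\mathbf A}_{ij}=\frac{K_{ij}}{\sqrt{m_im_j}}-\frac{\sqrt{m_im_j}}{m_t}.\tag{SDP}$$
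We have $\bar{\mathbf A}_{ii}=\omega_i^2/m_i$, where $\omega_i=(1-m_i^2/m_t)^{1/2}$ is positive [1, Lemma 2]. Hence the constraints are active at any solution. The embedding vectors, whose Gram matrix is $\mathbf B$, are therefore $\omega_im_i^{-1/2}u_i$ with $u_i\in\mathbb S$. Their lengths are known in advance, so we study the *directions* $u_i$. Equal points have equal directions, since the out-of-sample extension reproduces the embedding [1, Theorem 2(i)].

**An electrical network.** Substitution shows that (SDP) is equivalent to minimizing
$$E(u)=\sum_{i<j}c_{ij}|u_i-u_j|^2+\frac1{m_t}\Big|\sum_i\omega_iu_i\Big|^2,\qquad c_{ij}=\frac{\omega_i\omega_jK_{ij}}{m_im_j},\tag{1}$$
over unit vectors. We call the $c_{ij}$ conductances and the last term the penalty.

**Data and outliers.** Let $M\subset\mathbb R^d$ be a smooth compact connected manifold without boundary, of dimension $k\ge2$. Let $p$ be a continuous positive probability density on $M$. We assume that $\sigma\to0$ and $\sigma\ge n^{-\beta}$ for a fixed $\beta\in(0,1/k)$. The typical degree $\mu=n\sigma^k$ then satisfies
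$$\mu\ge\sigma^{-\alpha},\qquad\alpha=\min\{1,1/\beta-k\}>0.$$
The *inliers* $x_1,\dots,x_n\in M$ satisfy the following condition, which holds almost surely for independent samples from $p$.

> **(A)** There is a partition of $M$ into cells $\Omega_1,\dots,\Omega_n$ such that, uniformly in $i$, $\sup_{x\in\Omega_i}|x-x_i|=o(\sigma)$ and $\int_{\Omega_i}p=(1+o(1))/n$.

An adversary sees the inliers and adds at most $q=\varepsilon n\le n$ arbitrary points, called *outliers*. Then (SDP) is solved on the union.

Let $u^n:M\to\mathbb S$ be equal to $u_i$ on $\Omega_i$. We say that the directions *converge* to $u$ if $O_nu^n\to u$ in $L^2(M;\ell^2)$ for some orthogonal transformations $O_n$. The relevant limit problem is
$$\min\ \mathcal E(u)=\frac1{4\pi^{k/2}}\int_M|\nabla u|^2\quad\text{subject to}\quad u\in H^1(M;\mathbb S),\quad\int_Mu\,p=0.\tag{L}$$

**Main results.** Set
$$\varepsilon_1=\sigma^2+\frac1\mu,\qquad\varepsilon_2=\sigma^{k/2-1},\qquad\varepsilon_\star=\min\{\varepsilon_1,\varepsilon_2\}.$$

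- If $\varepsilon/\varepsilon_\star\to0$, the directions approach the solution set of (L), wherever the outliers are (Theorem 1).
- If $\varepsilon/\varepsilon_2\to\infty$, the adversary can make them converge to a constant (Theorem 2).
- If $\varepsilon/\varepsilon_1\to\infty$, the adversary can make them converge to any measurable map of mean zero (Theorem 3).
- After the degrees are clipped, $\varepsilon\to0$ suffices for robustness (Theorem 4).

Informally, the energy without outliers has order $\sigma^{2-k}$. A pile of $q$ equal outliers adds $q^2$ to $m_t$, which weakens the penalty and explains $\varepsilon_2$. The division by degrees in (1) explains $\varepsilon_1$. It makes a sheet of only $\sigma^{-k}$ outliers conduct as well as the whole dataset, and about $n\sigma^2$ more suffice to attach the sheet to the data.

### 1.3 Outline

Section 2 proves robustness below $\varepsilon_\star$, and Section 3 constructs the two attacks. The clipped program is studied in Section 4. Examples and related work follow in Sections 5 and 6. The appendix contains the sampling estimates.

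## 2 Robustness below the threshold

**Theorem 1 (Robustness).** *Suppose that $\varepsilon/\varepsilon_\star\to0$. For each $n$, choose any outliers and any solution of (SDP). Then every subsequence has a further subsequence along which the directions converge to a solution of (L).*

In particular, if (L) has a unique solution up to isometry, the clean and contaminated directions have the same limit.

Write $m_i^0=\sum_{j\le n}K_{ij}$ for the clean degrees, and $c^0_{ij}=K_{ij}/(m_i^0m_j^0)$. The appendix derives the following from (A), uniformly in $i\le n$, $x\in\mathbb R^d$ and $R\ge1$:
$$m_i^0=(1+o(1))\pi^{k/2}\mu\,p(x_i),\qquad\#\{j\le n:|x_j-x|\le R\sigma\}\lesssim R^k\mu.\tag{2}$$
Moreover, for every smooth $U$,
$$\sigma^{k-2}\sum_{i<j\le n}c^0_{ij}|U(x_i)-U(x_j)|^2\to\mathcal E(U).\tag{3}$$
By (2), the inliers contribute $O(\mu)$ to the degree of any point. Hence
$$n\mu\lesssim m_t\lesssim n\mu+q^2.\tag{4}$$

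### 2.1 Centering and smoothing

The next two lemmas produce competitors for (1).

**Lemma 1.** *Let $Z$ be a random unit vector with $\|\mathbb E\,Z\otimes Z\|\le1-\kappa$ and $|\mathbb EZ|\le\kappa/8$, where $\kappa>0$. There is a vector $w$ with $|w|\le4|\mathbb EZ|/\kappa$ such that $(Z+w)/|Z+w|$ has mean zero. This transformation multiplies distances between unit vectors by at most $(1-|w|)^{-1}$.*

*Proof.* Assume $\mathbb EZ\neq0$. For $|w|\le1/2$,
$$|Z+w|\ge1+\langle Z,w\rangle+\tfrac13\big(|w|^2-\langle Z,w\rangle^2\big).$$
Thus the convex function $w\mapsto\mathbb E|Z+w|$ exceeds its value at zero on the sphere of radius $4|\mathbb EZ|/\kappa$. It has a minimizer inside that sphere, where its gradient $\mathbb E[(Z+w)/|Z+w|]$ vanishes. The last claim follows from $\big|x/|x|-y/|y|\big|^2\le|x-y|^2/(|x||y|)$. ∎

Problem (L) is feasible: apply Lemma 1 to $(\cos tf,\sin tf)$, with $f$ a Morse function and $t$ large. Also, every feasible $u$ satisfies
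$$\Big\|\int u\otimes u\,p\Big\|<1.\tag{5}$$
Otherwise $u$ would take only two antipodal values. Being in $H^1$ on a connected manifold, it would be constant, and could not have mean zero.

**Lemma 2.** *After one coordinate is added, any $u\in H^1(M;\mathbb S)$ is an $H^1(M)$ limit of smooth Lipschitz maps from $\mathbb R^d$ to finite-dimensional unit spheres.*

*Proof.* Fix $\delta\in(0,1)$. Coordinate projection and heat smoothing give smooth finite-dimensional maps $v_j\to(1-\delta)u$ in $H^1$, with $|v_j|\le1-\delta$. Extend them to $\mathbb R^d$ with compact support and the same bound. On $M$, we have $\langle v_j,\nabla v_j\rangle\to(1-\delta)^2\langle u,\nabla u\rangle=0$ in $L^2$. Hence $(v_j,\sqrt{1-|v_j|^2})$ tends to $((1-\delta)u,\sqrt{2\delta-\delta^2})$ in $H^1$. Let $\delta\to0$. ∎

### 2.2 A compactness result with defects

Outliers can lower the conductances between inliers. We therefore need a lower bound on the energy which allows an exceptional set $\mathcal B$.

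**Lemma 3.** *Suppose that unit vectors $u_1,\dots,u_n$ and sets $\mathcal B\subset\{1,\dots,n\}$ satisfy*
$$\limsup\ \sigma^{k-2}\sum_{i<j\le n,\ i,j\notin\mathcal B}c^0_{ij}|u_i-u_j|^2\le E_0<\infty\tag{6}$$
*and, for each fixed $T$,*
$$\sum_{i\in\mathcal B}\ \sum_{j\le n,\ |x_i-x_j|\le T\sigma}|u_i-u_j|=o(\sigma n\mu).\tag{7}$$
*Then every subsequence has a further subsequence converging to some $u\in H^1(M;\mathbb S)$ with $\mathcal E(u)\le E_0$.*

*Proof.* (Increments along geodesics.) Parametrize unit-speed geodesics $\gamma$ by the unit tangent bundle, whose Liouville measure is invariant under the geodesic flow. Let $D_n(t)$ be the $L^2$ norm of $|u^n(\gamma_t)-u^n(\gamma_0)|$. This function of $t$ is even and subadditive.

For $t=s\sigma$, split the increment into a good part, where both endpoints lie in cells with indices outside $\mathcal B$, and a bad part. Denote the $L^2$ norm of the good part by $s\sigma G_n(s)$ and the $L^1$ norm of the bad part by $s\sigma B_n(s)$.

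By (A) and (2), $1/m_i^0=(1+o(1))\pi^{-k/2}\sigma^{-k}\operatorname{vol}(\Omega_i)$. In polar coordinates, (6) and (7) thus give, for every $T$,
$$\limsup\int_0^TG_n^2\,\varrho\,ds\le E_0,\qquad\int_0^TB_n\,s^k\,ds\to0,\qquad\text{where }\varrho(s)=\frac{s^{k+1}e^{-s^2}}{2\pi^k}.\tag{8}$$

(Chaining.) Divide a geodesic into $j$ steps of length $s\sigma$. Since its total increment is at most $2$,
$$D_n(js\sigma)\le js\sigma\,G_n(s)+\big(2js\sigma B_n(s)\big)^{1/2}.\tag{9}$$
With $j=1$, this shows that $D_n(s\sigma)\to0$ in measure on $[0,2T]$. Every $s\in[0,T]$ is a difference of two elements of any subset of $[0,2T]$ of measure greater than $3T/2$. Subadditivity therefore gives $\sup_{0\le s\le T}D_n(s\sigma)\to0$.

By (8), we can choose $s_n\in(0,T]$ with $B_n(s_n)\to0$ and $G_n(s_n)^2\le(E_0+o(1))/\int_0^T\varrho$. Write $t$ as a multiple of $s_n\sigma$ plus a remainder, apply (9), and then let $T\to\infty$. With $E_1=E_0/\int_0^\infty\varrho$, we obtain
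$$D_n(t)\le t\sqrt{E_1}+o(1)\quad\text{uniformly for }t\in[0,1].\tag{10}$$

(Compactness.) Let $(\varphi_l)$ be an orthonormal basis of $L^2(M)$. By Gram–Schmidt, we may rotate $u^n$ so that, for every $l$, the vector $\int u^n\varphi_l$ lies in the span of the first $l$ coordinates. Along a subsequence, all these vectors converge. Hence $Au^n$ converges in $L^2$ for every compact operator $A$ on $L^2(M)$, applied coordinatewise.

Take for $A$ the average over balls of small radius $r$ in normal coordinates. By (10), $u^n-Au^n$ has $L^2$ norm $O(r)+o(1)$. Thus $u^n$ is a Cauchy sequence.

Its limit $u$ has unit length, and by (10) its difference quotients along geodesics have squared norm at most $E_1$. It follows that $u\in H^1$ and $k^{-1}|S^{k-1}|\int|\nabla u|^2\le E_1$. Finally, $k^{-1}|S^{k-1}|\int_0^\infty\varrho=1/(4\pi^{k/2})$. ∎

### 2.3 Main part of the proof of Theorem 1

We first locate the inliers affected by the outliers. We then bound the optimal energy and verify the hypotheses of Lemma 3.

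*Proof of Theorem 1.* (Affected inliers.) Let $R=(\log(1/\sigma))^{2/3}$. Points at distance more than $R\sigma$ contribute at most $2ne^{-R^2}=o(\mu)$ to any degree. Let $N_i$ be the number of outliers within $3R\sigma$ of the inlier $x_i$. Since $\varepsilon\le\varepsilon_1\le2\sigma^\alpha$ for large $n$, (2) gives
$$\sum_{i\le n}N_i\lesssim R^k\mu q\le\sigma^{\alpha-o(1)}n\mu.\tag{11}$$
Set $\mathcal B=\{i\le n:N_i>\sigma^{\alpha/2}\mu\}$, so that $\#\mathcal B\le\sigma^{\alpha/2-o(1)}n$. Uniformly over the other inliers, $m_i=(1+o(1))m_i^0$ and $\omega_i=1-o(1)$.

(Bounding the energy.) Let $u$ be feasible for (L). By Lemma 2, take a smooth $U$ within a small distance $\eta$ of $u$ in $H^1$. Give each inlier the direction $U(x_i)$. Since $c_{ij}\le c^0_{ij}$, the energy between inliers is controlled by (3). There are two ways to assign directions to the outliers.

If they all receive the same direction, their edges cost at most
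$$4\sum_{l>n}\frac1{m_l}\sum_{i\le n}\frac{K_{li}}{m_i}\lesssim\frac q\mu.$$
Alternatively, give $x_l$ the direction $U(x_l)$. In any cube of side $\sigma$, the sum of $1/m_j$ over the points of the cube is at most $e^d$. Since $m_l\ge1$, the cost is then at most a constant times
$$\sum_{l>n}\sum_j\frac{K_{lj}|x_l-x_j|^2}{m_j}\lesssim q\sigma^2.$$
The cheaper assignment costs $O(\sigma^{2-k}\varepsilon/\varepsilon_1)=o(\sigma^{2-k})$.

Apply Lemma 1 to the resulting vectors, with weights proportional to $\omega_i$. Their mean and second moment converge to those of $U$ under $p$. By (5), the lemma applies with $|w|=O(\eta)$, and it removes the penalty. Let $\eta\to0$ and optimize over $u$. Writing $\mathcal E_\star$ for the value of (L), we get
$$\limsup\ \sigma^{k-2}\min E\le\mathcal E_\star.\tag{12}$$

(The outliers cannot cut the manifold.) Now let $(u_i)$ be a solution. By (12), condition (6) holds with $E_0=\mathcal E_\star$. We check (7).

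By (11), only $o(\sigma n)$ inliers have $N_i>\sigma^{\alpha/2-1}\mu$, and they contribute $o(\sigma n\mu)$ to (7). Consider any other inlier $i$. Each point $x_l$ within $2R\sigma$ of $x_i$ has $m_l\lesssim\mu+N_i$. By (4), $m_l^2/m_t\lesssim\sigma^{\alpha+k-2}\to0$, so that $\omega_l\ge1/2$.

Let $x_j$ be an inlier within $T\sigma$ of $x_i$. For $x_l$ within $R\sigma$ of either point, $|\log(K_{il}/K_{jl})|\le T(2R+T)=o(\log(1/\sigma))$. Farther points are negligible, so $m_j\le\sigma^{-o(1)}m_i$. Also, the weights $K_{il}/m_i$ of the points within $R\sigma$ of $x_i$ sum to at least $1/2$. With $e_i=\sum_lc_{il}|u_i-u_l|^2$, we deduce that
$$|u_i-u_j|^2\le4\sum_{|x_l-x_i|\le R\sigma}\frac{K_{il}}{m_i}\big(|u_i-u_l|^2+|u_j-u_l|^2\big)\le\sigma^{-o(1)}(\mu+N_i)(e_i+e_j).$$
Each inlier has $O(\mu)$ such neighbours $j$, and $\sum_ie_i\lesssim\sigma^{2-k}$ by (12). By Cauchy–Schwarz and (11), the remaining part of (7) is at most
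$$\sigma^{-o(1)}\Big(\mu\sum_{i\in\mathcal B}(\mu+N_i)\Big)^{1/2}\big(\mu\sigma^{2-k}\big)^{1/2}\le\sigma^{1+\alpha/4-o(1)}n\mu.$$
Lemma 3 now gives a subsequential limit $u$ with $\mathcal E(u)\le\mathcal E_\star$.

(The limit is centered.) By (1), (4) and (12),
$$\frac1{n^2}\Big|\sum_i\omega_iu_i\Big|^2\lesssim\frac{(n\mu+q^2)\sigma^{2-k}}{n^2}=\sigma^2+(\varepsilon/\varepsilon_2)^2\to0.$$
All but $o(n)$ points are inliers with $\omega_i=1-o(1)$. Hence $\int u\,p=0$, and $u$ solves (L). ∎

## 3 Breakdown above the threshold

### 3.1 Collapse by a repeated point

**Theorem 2 (Collapse).** *Suppose that $\varepsilon/\varepsilon_2\to\infty$. Place $q$ outliers at one fixed point outside $M$. Then the directions of every solution converge to a constant.*

*Proof.* The inlier degrees change by $o(\mu)$, so $c_{ij}=(1+o(1))c_{ij}^0$ between inliers. On the other hand, $m_t\ge q^2$. Giving all points the same direction shows that
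$$\min E\le(n+q)^2/q^2\le4/\varepsilon^2=o(\sigma^{2-k}).$$
Apply Lemma 3 with $\mathcal B=\emptyset$ and $E_0=0$. ∎

### 3.2 Prescribing the embedding

**Theorem 3 (Arbitrary embeddings).** *Suppose that $\varepsilon/\varepsilon_1\to\infty$. Let $u:M\to\mathbb S$ be measurable, with $\int u\,p=0$. One can add at most $q$ outliers, all within distance $\sigma\log^2(1/\sigma)$ of $M$, so that the directions of every solution converge to $u$.*

We arrange the outliers in highly conducting plates, each attached to one small piece of $M$. Weak contacts between the plates are then tuned so that the target minimizes the energy.

*Proof.* By a diagonal argument, it suffices to reach any fixed accuracy for all large $n$.

(A rigid target.) Fix a small $\delta>0$. Approximate $u$ within $\delta$ in $L^2(p)$ by a map with finitely many values in the unit sphere of some $\mathbb R^r$, $r\ge2$. Its mean has norm at most $\delta$. Select a fraction $2\delta$ of the mass of each level set. On the selected set, redefine the map so that its law has full support in the sphere and cancels the mean of the rest. This is possible because the required average has norm at most $1/2$.

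The result $v$ has mean zero and is within $O(\sqrt\delta)$ of $u$. We may therefore take $v$ as the target. The matrix $S=\int v\otimes v\,p$ is invertible and has trace one. Moreover, $G\mapsto\int|\langle v,Gv\rangle|\,p$ is a norm on symmetric $r\times r$ matrices.

(Discretization.) Fix a small $\eta>0$. Below, the constants in $O(\eta)$ and $O(\sqrt\eta)$ depend only on $v$.

The complement of the cut locus of a point has full measure and is diffeomorphic to $\mathbb R^k$. Hence we can find a smooth embedding $F:Q=[0,1]^k\to M$, disjoint closed axis-parallel cubes $V_1,\dots,V_J$ in the interior of $Q$, and unit vectors $v_a\in\mathbb R^r$, such that $\sum_av_a1_{F(V_a)}$ is within $\eta$ of $v$ in $L^2(p)$. In particular, the uncovered mass is at most $\eta^2$. Put
$$p_a=\int_{F(V_a)}p,\qquad\gamma_{ab}=p_ap_b\big(2\|S^{-1}\|+\langle v_a,S^{-1}v_b\rangle\big)>0.$$
For unit vectors $z_1,\dots,z_J$,
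$$H(z):=\sum_{a<b}\gamma_{ab}|z_a-z_b|^2=\text{const}-2\|S^{-1}\|\Big|\sum_ap_az_a\Big|^2-\Big|\sum_ap_aS^{-1/2}v_a\otimes z_a\Big|^2.\tag{13}$$
Choose a smooth unit-valued map $U$ on $M$ which equals $v_a$ near $F(V_a)$ for each $a$. Set $\Lambda=1+\mathcal E(U)/\eta$.

(Placing the outliers.) For each pair $a<b$, choose a further small cube $P_{ab}$ in the interior of $Q$, with all cubes disjoint. Enlarge all the cubes slightly, keeping them disjoint and interior. Let $D_a$ be $Q$ minus the enlarged cubes whose label does not contain $a$. This set is connected because $k\ge2$.

Put $\lambda=\log(1/\sigma)$. Let the integer $L\le\lambda$ tend to infinity so slowly that $L^2\varepsilon_1=o(\varepsilon)$. Define
$$s=\lceil L\sigma^2\mu\rceil=o(\mu),\qquad h=\sqrt{\log(\mu/s)}\le\sqrt{2\lambda}.$$
For gaps $g_{ab}\in[1,\lambda]$ to be chosen, define heights
$$t_b(y)=\min\Big\{3b\lambda,\ \ h+\frac{\operatorname{dist}(y,V_b)}\sigma,\ \ \min_{a<b}\Big[3a\lambda+L-1+g_{ab}+\frac{\operatorname{dist}(y,P_{ab})}\sigma\Big]\Big\}.$$
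Since $Q$ is contractible and $d>k$, there is a smooth unit normal field $\nu$ on $F(Q)$. *Plate* $b$ consists of the sites
$$F(y)+\sigma\big(t_b(y)+l\big)\nu(F(y)),\qquad y\in D_b\cap\sigma\mathbb Z^k,\quad l=0,\dots,L-1.$$
It has $L$ layers, and stays at constant height except where it descends towards the data over $V_b$ or towards a plate $a<b$ over $P_{ab}$.

Put $s$ outliers at each site. Their number is $O(Ls\sigma^{-k})=O(L^2\varepsilon_1n)$, which is $o(q)$. Their distance to $M$ is $O(\sigma\lambda)$.

(Conductances.) We have $\langle\nu(x),x-x'\rangle=O(|x-x'|^2)$ and $\langle\nu(x),\nu(x)-\nu(x')\rangle=O(|x-x'|^2)$. Thus, for $t,t'=o(1)$,
$$|x+t\nu(x)-x'-t'\nu(x')|^2=(t-t')^2+(1+o(1))|x-x'|^2.\tag{14}$$
When $t'=0$, this holds for every $x'\in M$.

By (14), the inliers contribute $O(\mu e^{-h^2})=O(s)$ to the degree of an outlier. The sites of a plate are at mutual distances $\gtrsim\sigma$, so the outliers contribute $O(s)$ to any degree. Therefore outlier degrees are $\asymp s$, inlier degrees are $\asymp\mu$, $m_t\asymp n\mu$, and all $\omega_i=1-o(1)$. Summing conductances over the points of a site, we obtain three facts.

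1. Adjacent sites of a plate, horizontally or vertically, are joined by a conductance $\gtrsim1$.
2. An inlier whose cell meets $F(V_a)$ has conductance $\gtrsim s/\mu^2\ge L\sigma^2/\mu$ to a bottom site of plate $a$ whose base point $F(y)$ is within $O(\sigma)$ of it.
3. Pairs at distance at least $\lambda\sigma$ have total conductance at most $e^{-\lambda^2}(\sum_i1/m_i)^2$, which is smaller than any power of $\sigma$.

Up to the negligible pairs in fact 3, plate $a$ interacts with inliers only within $o(1)$ of $F(V_a)$, and with plate $b>a$ only near $P_{ab}$. By (14), the total conductance $G_{ab}$ between these two plates is $\asymp\sigma^{-k}e^{-g_{ab}^2}$, up to the same error.

Each $G_{ab}$ is continuous in the gaps. It is much larger than $\sigma^{2-k}$ when $g_{ab}=1$, and much smaller when $g_{ab}=\lambda$. By the Poincaré–Miranda theorem (the intermediate value theorem on a box), the gaps can be chosen so that
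$$G_{ab}=\Lambda\gamma_{ab}\,\sigma^{2-k}\qquad\text{for all }a<b.\tag{15}$$
Then $e^{-g_{ab}^2}\lesssim\sigma^2$. Consequently, a site $l$ layers away from a gap has conductance $O(\sigma^2e^{-l^2})$ across that gap.

(Bounding the energy.) Give the inliers the directions $U(x_i)$, and plate $a$ the direction $v_a$. These vectors have weighted mean $O(\eta)$ and second moment $S+O(\eta)$. Since $\|S\|<1$, Lemma 1 centers them with $|w|=O(\eta)$. By (3), (15) and the choice of $\Lambda$, for large $n$,
$$\sigma^{k-2}\min E\le\Lambda\big(H(v_1,\dots,v_J)+O(\eta)\big).\tag{16}$$

(Each plate has one direction.) Take any solution, and let $\xi(y,l)$ be its directions on plate $a$. Let $\bar\xi(y)$ be their average over the layers. By fact 1 and (16),
$$\sum_{y\sim y'}|\bar\xi(y)-\bar\xi(y')|^2\lesssim\frac{\sigma^{2-k}}L,\qquad\max_l\sum_y|\xi(y,l)-\bar\xi(y)|^2\lesssim L\sigma^{2-k},$$
where $y\sim y'$ denotes lattice neighbours.

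The discrete Poincaré inequality holds on $D_a\cap\sigma\mathbb Z^k$ with constant $O(\sigma^{-2})$, since $D_a$ is a connected finite union of overlapping boxes. Hence every layer is asymptotically constant in mean square, with a common value. This value has norm tending to one, so there is a unit vector $z_a$, depending on $n$, with
$$\max_l\ \sigma^k\sum_y|\xi(y,l)-z_a|^2\to0.\tag{17}$$

By fact 2 and (16), the squared differences between the directions of the inliers concerned and those of their bottom sites sum to $O(n/L)$. Each site serves $O(\mu)$ inliers. Together with (17), this gives
$$\int_{F(V_a)}|u^n-z_a|^2\,p\to0.\tag{18}$$

(Conclusion.) By (15), (17) and the bound on conductances across a gap, the energy between the plates is $\sigma^{2-k}(\Lambda H(z)+o(1))$. Thus (16) gives $H(z)\le H(v_1,\dots,v_J)+O(\eta)$.

The penalty is $O(\sigma^{2-k})$ and $m_t\asymp n\mu$, so $\int u^np\to0$. By (18), $|\sum_ap_az_a|\le\eta^2+o(1)$. Inserting these estimates in (13) yields
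$$\Big|\int S^{-1/2}v\otimes u^n\,p\Big|^2\ge\operatorname{Tr}S-O(\eta)=1-O(\eta).$$
The coordinates of $S^{-1/2}v$ are orthonormal in $L^2(p)$. The left-hand side is therefore the squared norm of the projection of $u^n$ on their span. So $u^n$ is within $O(\sqrt\eta)$ of $A_nv$ in $L^2(p)$, for some linear map $A_n:\mathbb R^r\to\ell^2$.

Since $|u^n|=|v|=1$, we get $\int|\langle v,(A_n^*A_n-I)v\rangle|\,p=O(\sqrt\eta)$. By the first step, $A_n$ is within $O(\sqrt\eta)$ of an isometry. As $\eta$ was arbitrary, the theorem follows. ∎

## 4 Clipped SDP embedding

Both attacks exploit degrees that are far from typical. This suggests the following modification. Fix $\rho>\max p/\min p$, let $\bar m$ be the median of all $N$ degrees, and set
$$f(t)=\max\Big\{\bar m/\rho,\ \min\big\{t,\sqrt{\rho\bar m\,t}\big\}\Big\}.$$
The *clipped embedding* minimizes
$$\widetilde E(u)=\sum_{i<j}\frac{K_{ij}}{f(m_i)f(m_j)}|u_i-u_j|^2+\frac1{N\bar m}\Big|\sum_iu_i\Big|^2\tag{19}$$
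over unit vectors. This is again an SDP with diagonal constraints.

**Theorem 4 (Robustness after clipping).** *The conclusion of Theorem 1 holds for the minimizers of (19) whenever $\varepsilon\to0$.*

*Proof.* (Degrees.) For inliers, put $\delta_i=m_i-m_i^0$, so that $\sum_{i\le n}\delta_i\lesssim\varepsilon n\mu$. Let $\mathcal B=\{i\le n:\delta_i>\sqrt\varepsilon\,\mu\}$. It has $O(\sqrt\varepsilon\,n)$ elements.

The other inliers form a majority. Hence $\bar m$ lies between $\min_im_i^0$ and $(1+o(1))\max_im_i^0$. By (2) and the choice of $\rho$, for large $n$ we have $f(m_i)\ge f(m_i^0)=m_i^0$ for all inliers, and $f(m_i)=(1+o(1))m_i^0$ outside $\mathcal B$. Moreover,
$$f(t)\asymp\sqrt{\mu(\mu+t)}.\tag{20}$$

(Bounding the energy.) Give every point the direction $U(x_i)$, with $U$ as in the proof of Theorem 1. The inlier edges are controlled by (3).

Tile $\mathbb R^d$ by cubes of side $\sigma$, indexed by $z\in\mathbb Z^d$. Cube $z$ contains $q_z$ outliers, each of degree $\gtrsim q_z$, and $O(\mu)$ inliers. By (20), the edges involving outliers cost at most a constant times
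$$\frac{\sigma^2}\mu\sum_{z,z'}e^{-|z-z'|}\big(\sqrt{q_zq_{z'}}+q_z\big)\lesssim\frac{q\sigma^2}\mu=\varepsilon\,\sigma^{2-k}.$$
Centering with equal weights gives (12) for $\widetilde E$.

(Passing to the limit.) For a minimizer, (6) thus holds with $E_0=\mathcal E_\star$. By (20), two inliers within $T\sigma$ have conductance $\gtrsim1/(\mu(\mu+\delta_i+\delta_j))$. Cauchy–Schwarz bounds the sum in (7) by a constant times
$$\big(\sigma^{2-k}\big)^{1/2}\Big(\mu^3\,\#\mathcal B+\mu^2\sum_{i\le n}\delta_i\Big)^{1/2}\lesssim\varepsilon^{1/4}\sigma n\mu.$$
Lemma 3 applies. Finally, $|\sum_iu_i|^2\lesssim N\bar m\,\sigma^{2-k}\lesssim n^2\sigma^2$, so each limit has mean zero and solves (L). ∎

## 5 Illustrative examples

**The sphere.** Let $M=S^k$ with the uniform density. A feasible map satisfies $\int|\nabla u|^2\ge k\int|u|^2$, with equality only if it is linear. A linear map preserving unit length is an isometry, so the identity is the unique solution of (L) up to isometry. Below $\varepsilon_\star$, the embedding therefore recovers the sphere. When $\varepsilon/\varepsilon_1\to\infty$, the adversary can instead display two perfect clusters, corresponding to any measurable division of the sphere into halves.

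**Dependence on the bandwidth.** For $\sigma=n^{-\beta}$, the critical number of outliers is $n\varepsilon_\star\asymp n^\theta$, where
$$\theta=\min\big\{\max\{1-2\beta,\ k\beta\},\ 1-(k/2-1)\beta\big\}\ge\tfrac12.$$
Thus $o(\sqrt n)$ outliers are always tolerated. For surfaces, the least robust bandwidth is $n^{-1/4}$, and robustness improves again at smaller bandwidths. For $k>6$, the repeated point is the cheaper attack at every bandwidth considered.

## 6 Related work

**Robustness of semi-definite programs.** The evidence in [1] is experimental. The closest guarantees known to us concern other programs. Cai and Li [4] allow arbitrary outlier nodes in community detection. Yan and Sarkar [5] compare semi-definite and spectral kernel clustering with outliers, and Fei and Chen [6] treat semi-random mixtures. These works recover finitely many labels. They do not address manifold data with a vanishing bandwidth, where the two thresholds above arise.

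**Continuum limits.** Without outliers, the passage to (L) follows the variational approach of García Trillos and Slepčev [7], and it serves here as a tool. Averaging along geodesics is used for graph Laplacians by Burago, Ivanov and Kurylev [8]. Condition (A) is in the manner of Calder and García Trillos [9], and Lemma 1 is a variant of Hersch's centering argument [10]. Related variational problems for sphere-valued maps are studied by Karpukhin and Stern [11] and Vinokurov [12].

**Thin conductors.** The idea of simulating an arbitrary network by thin structures comes from Colin de Verdière [13] and from Camar-Eddine and Seppecher [14], where the metric or the conductivity can be chosen freely. In Theorem 3 only points can be added, and Theorem 1 shows that their number is of optimal order whenever $\varepsilon_1\lesssim\varepsilon_2$.

**Degree regularization.** Inflating small degrees is familiar from regularized spectral clustering [15]. Square-root reweighting of large degrees appears in the work of Le, Levina and Vershynin [16] on random graphs. Program (19) combines these two ideas.

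## 7 Conclusions

The SDP embedding tolerates polynomially many adversarial outliers, whereas a bounded number can defeat Diffusion Maps. Its breakdown point nevertheless tends to zero, with exact order $\min\{\sigma^2+(n\sigma^k)^{-1},\sigma^{k/2-1}\}$. Clipping the degrees removes this dependence on the bandwidth.

We have not determined the distortion when $\varepsilon/\varepsilon_\star$ tends to a positive constant. Curves, disconnected manifolds, growing ambient dimension and bandwidths of order $n^{-1/k+o(1)}$ are also outside our results.

## Appendix: Sampling estimates

**Independent samples satisfy (A).** Take the Voronoi partition of a maximal $\sigma\mu^{-1/(2k)}$-separated subset of $M$. Its $O(n)$ parts have diameter $o(\sigma)$ and expected sample counts $\gtrsim\sqrt\mu$. By Chernoff's inequality, all counts are within a factor $1\pm\mu^{-1/8}$ of their expectations, except with probability $O(ne^{-c\mu^{1/4}})$ for some $c>0$. These probabilities are summable because $\mu\ge n^{1-\beta k}$. Divide each part into cells of equal mass, one for each sample point in it. The Borel–Cantelli lemma gives (A).

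**Proof of (2) and (3).** The cells of the inliers in a ball of radius $R\sigma$ lie in the concentric ball of radius $2R\sigma$, which has mass $O(R^k\sigma^k)$. This proves the counting bound in (2).

By that bound, pairs at distance more than $T\sigma$ make a contribution to $m_i^0/\mu$, and to the left-hand side of (3), which is uniformly small for large $T$. For fixed $T$, condition (A) turns the remaining sums into Riemann sums in normal coordinates at scale $\sigma$. The stated limits follow from
$$\int_{\mathbb R^k}e^{-|z|^2}dz=\pi^{k/2},\qquad\int_{\mathbb R^k}e^{-|z|^2}|Az|^2\,dz=\tfrac12\pi^{k/2}|A|^2.$$
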